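# Sharp Thresholds for Integrating Hypergraph Potentials at Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamarnik and Smedira gave a deterministic quasi-polynomial algorithm for integrating a product of hyperedge potentials with bounded gradients over $[0,1]^n$. It requires the ratio $\kappa$ between the largest and smallest value of each potential to be very close to 1. We determine how far this requirement can be relaxed. For maximum degree 3 and edges of size at most 3, where their bound is about $1.026$, the limit is $7/3$. Below $7/3$ there is a deterministic quasi-polynomial approximation scheme, and above it the integral is NP-hard to approximate even within an exponential factor. For degree 2 and the same edge size, the limit is 5. More generally, fix any bounds $\Delta\ge2$, $\eta\ge3$ and $R\ge3$ on the degree, the number of neighbors and the edge size. We prove that there is a single critical ratio, with a randomized polynomial-time scheme below it and NP-hardness above it. In this generality we identify the critical ratio as the point where the worst-case susceptibility diverges, but do not compute it. Edges may overlap arbitrarily in all of our results.

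## 1 Introduction

This paper concerns the limits of efficient approximation of the integral
$$\int_{[0,1]^n}\prod_{e\in E}\Phi_e(y_e)\,dy .$$
Here $E$ is the edge set of a hypergraph, and each potential $\Phi_e$ takes values in $[1,\kappa]$. Every vertex lies in at most $\Delta$ edges and has at most $\eta$ neighbors, and every edge has at most $R$ vertices.

Gamarnik and Smedira [GS] applied the correlation decay method to a Riemann sum of this integral. They obtained a deterministic $n^{O(\log n)}$ time algorithm when the gradients are bounded and $\kappa<1+\log(1+1/\eta)/(2\Delta)$, and they expected that this condition could be weakened considerably. Barvinok [Ba] then proved a zero-free region, with a corresponding algorithm, which covers $\log\kappa<1/(3\Delta\sqrt{R-1})$. For $\Delta=R=3$ and $\eta=6$, the two bounds are about $1.026$ and $1.082$.

For graphs, the limit of such results is understood through the infinite regular tree, following Weitz [We] and Sly [Sl]. Li and Yang [LY] give a deterministic algorithm for symmetric pair potentials on a fixed finite alphabet, which applies whenever $\kappa<\Delta/(\Delta-2)$. Beyond that ratio the antiferromagnetic Ising model is hard [SS].

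For hypergraphs the tree is not a reliable guide. Independent sets in hypergraphs can be counted approximately in cases where strong spatial mixing fails, and are hard to count in cases where tree uniqueness holds [BGGGS]. Galanis and Goldberg [GG] proved hardness for every nontrivial symmetric Boolean constraint at sufficiently large degree. They pointed out that even the existence of a computational threshold was unclear in their setting.

We show that the integration problem has a sharp threshold $\kappa_*$ for every fixed $\Delta\ge2$, $\eta\ge3$ and $R\ge3$. Below $\kappa_*$, Glauber dynamics gives a randomized polynomial-time algorithm. Above it, approximation is NP-hard. For $R=3$, with no restriction on the number of neighbors, we find that $\kappa_*=5$ when $\Delta=2$ and $\kappa_*=7/3$ when $\Delta=3$. In these two cases the deterministic guarantee of [GS] extends to every $\kappa<\kappa_*$.

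The main contribution is the lower bound. The reductions in [Sl, SS, GSV] start from a particular model whose phases can be analyzed. Ours starts from an arbitrary model in which some sum of single-site functions has large variance. The obstacle is that every vertex of this model may already have degree $\Delta$, so that nothing can be attached to it. We make room by deleting edges at random, in a way which preserves the large variance and increases the ratio by an arbitrarily small amount. We then amplify the variance into long-range order, and use de Finetti's theorem in place of an analysis of the phases.

Several ingredients have well-known antecedents. The edge deletion combines the coupling of Edwards and Sokal [ES] with the mean-preserving splitting behind the localization lemma of Lovász and Simonovits [LS]. Our susceptibility is the spectral independence constant [ALO], and the randomized algorithm adapts known arguments [AJKPV, CLV]. The deterministic algorithm follows the idea of Chen, Feng, Guo, Zhang and Zou [CFGZZ] that coupling independence suffices for counting. We verify coupling independence by a recursion in the style of [GMP]. The new ingredients there are the two inequalities which make the recursion exact at $5$ and at $7/3$.

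We do not treat $\kappa=\kappa_*$. We also do not know whether our upper bound $(2\Delta+1)/(2\Delta-3)$ is exact for $R=3$ and $\Delta\ge4$.

The paper is organized as follows. Section 2 states the results and Section 3 collects two preliminary facts. Sections 4 and 5 prove the lower bound for discrete models. Section 6 establishes correlation decay, and Section 7 gives the algorithms. Section 8 returns to integrals and proves the main theorems.

## 2 Model and the results

Fix integers $\Delta\ge2$, $\eta\ge3$ and $R\ge3$. A hypergraph $G=(V,E)$ on $n$ vertices is *admissible* if it obeys the three bounds above. An *instance of ratio $\kappa$* consists of an admissible hypergraph and differentiable potentials $\Phi_e:[0,1]^e\to[1,\kappa]$ with $\|\nabla\Phi_e\|_2\le k$. We write $I$ for the integral of their product. This is the setting of [GS], with their constants $c_e$ scaled to 1. Our algorithms evaluate potentials and perform real arithmetic at unit cost.

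The threshold is defined through discrete models. A *$\kappa$-model* consists of an admissible hypergraph, a finite set $\Omega_v$ with a positive probability vector $\nu_v$ (the *field*) at each vertex, and positive potentials with $\max\Phi_e\le\kappa\min\Phi_e$. Its partition function $Z$ and Gibbs distribution $\mu$ are given by
$$\mu(x)=\frac1Z\prod_v\nu_v(x_v)\prod_e\Phi_e(x_e).$$
The model is *Boolean* if every $\Omega_v$ has two elements. Changing fields, deleting edges and conditioning on spins all produce $\kappa$-models.

The *susceptibility* of a model is the least $C\ge1$ such that
$$\operatorname{Var}_\mu\Big(\sum_v g_v(x_v)\Big)\le C\sum_v\operatorname{Var}_\mu\big(g_v(x_v)\big)$$
for all functions $g_v$. Let $\chi(\kappa)$ be its supremum over all $\kappa$-models, and define
$$\kappa_*=\kappa_*(\Delta,\eta,R)=\sup\{\kappa:\chi(\kappa)<\infty\}.$$

**Theorem 1 (Sharp Threshold).** Fix $\Delta\ge2$, $\eta\ge3$, $R\ge3$ and $\kappa>1$.

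(a) If $\kappa>\kappa_*$, there are a constant $c>0$ and a finite list of polynomials, with rational coefficients and values in $[1,\kappa]$ on the unit cube, for which the following holds. It is NP-hard to approximate $I$ within a factor $e^{cn}$ on admissible hypergraphs with potentials from the list.

(b) If $\kappa<\kappa_*$, a randomized algorithm approximates $I$ within a factor $e^{\varepsilon}$ with probability at least $3/4$, on every instance of ratio $\kappa$. It runs in time polynomial in $n$, $k$ and $1/\varepsilon$.

(c) We have $1+\frac{2}{(\Delta-1)\sqrt{R-1}}\le\kappa_*\le4+\sqrt{17}$. If $\eta\ge2\Delta$, then also $\kappa_*\le\frac{2\Delta+1}{2\Delta-3}$.

The hard instances in (a) have a gradient bound $k$ which depends on the fixed parameters but not on $n$. In the next theorem, the choice $\eta=2\Delta$ places no restriction on the hypergraph.

**Theorem 2 (Exact Values).** Let $R=3$ and $\eta=2\Delta$. Then $\kappa_*=5$ for $\Delta=2$, and $\kappa_*=7/3$ for $\Delta=3$. In both cases, for fixed $\kappa<\kappa_*$ and fixed $k$, a deterministic algorithm approximates $I$ within a factor $e^\varepsilon$ in time $(n/\varepsilon)^{O(\log(n/\varepsilon))}$.

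## 3 Preliminary Results

We first show that two spin values per vertex are enough.

**Lemma 3.** Suppose that $\mathbb EF_1=0$ and $\mathbb EF_2>0$ in a $\kappa$-model, and let $v$ be a vertex. Then $\nu_v$ can be replaced by a distribution on at most two points of $\Omega_v$ so that both relations still hold. Consequently, $\chi(\kappa)$ is the supremum of the susceptibility over Boolean $\kappa$-models.

*Proof.* Varying $\nu_v$ produces all mixtures $\sum_ap_a\,\mu(\cdot\mid x_v=a)$. The probability vectors $p$ with $\mathbb EF_1=0$ form a polytope whose extreme points have at most two nonzero entries. The linear function $\mathbb EF_2$ is positive at one of these extreme points.

If the susceptibility exceeds $K$, choose centered functions $g_v$ witnessing this. Apply the first claim at each vertex in turn, with $F_1=\sum g_v$ and $F_2=F_1^2-K\sum g_v^2$. In the resulting model,
$$\operatorname{Var}F_1>K\sum_v\mathbb Eg_v^2\ge K\sum_v\operatorname{Var}g_v .$$
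Any one-point alphabet can be replaced by two indistinguishable points. ∎

**Lemma 4.** The upper bounds in Theorem 1(c) hold.

*Proof.* Use spins $\pm1$ and uniform fields. Give an edge weight $\kappa$ if its spins are all equal, and weight 1 otherwise. On edges of size two or three this is a ferromagnetic pair interaction. In an isolated edge of these sizes, the correlation of two spins is respectively
$$t_2=\frac{\kappa-1}{\kappa+1},\qquad t_3=\frac{\kappa-1}{\kappa+3}.$$
Griffiths' inequalities [KS] say that correlations in such a ferromagnet are nonnegative and do not increase when edges are deleted. Hence, when any two edges share at most one vertex, $\mathbb Ex_ux_v$ is at least the product of these numbers along a shortest path.

If $\eta\ge2\Delta$, take $\Delta$-regular 3-uniform hypergraphs of growing girth, which exist by [FLSUW]. Then $\operatorname{Var}(\sum x_v)/n$ dominates arbitrarily long partial sums of $\sum_j(2(\Delta-1)t_3)^j$. This series diverges for $\kappa\ge(2\Delta+1)/(2\Delta-3)$.

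For the other bound, take cubic graphs of growing girth and use the half-edges as vertices. Join the three half-edges at each node by an edge of size three, and the two halves of each original edge by an edge of size two. Every vertex now has degree 2 and three neighbors. The corresponding series is $\sum_j(2t_2t_3)^j$, which diverges for $\kappa\ge4+\sqrt{17}$. ∎

## 4 Long-Range Order

In this section and the next, we fix $1<\kappa_0<\kappa$ with $\chi(\kappa_0)=\infty$. Spins are $\pm1$, and $\theta=(\kappa-1)/(\kappa+1)$. A *port* is a vertex with degree at most $\Delta-1$ and at most $\eta-1$ neighbors. We write $x^T=\prod_{u\in T}x_u$.

### 4.1 Deleting Edges

**Lemma 5.** Let $A=2^R\kappa_0$. Suppose that $\mathbb EF=0$ in a Boolean model, and that $1\le\Phi_e\le\kappa_0$ for an edge $e$. Then there is a product function $\Psi(x_e)=\prod_{v\in e}\psi_v(x_v)$, with $1/A\le\psi_v\le1$, such that $\mathbb E[F\Psi/\Phi_e]=0$.

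*Proof.* The numbers $a_z=\mathbb E[F\,1(x_e=z)]$ sum to zero. Let $s$ be the sum of their positive parts, and choose $z$ with $a_z\ge2^{-R}s$. Let $\psi_v$ equal 1 at $z_v$ and $1/A$ at $-z_v$. Then
$$\mathbb E[F\Psi/\Phi_e]\ge2^{-R}s/\kappa_0-s/A=0.$$
The same argument applied to $-F$ gives a choice with a nonpositive value. The set of allowed choices is connected, so the value zero is attained. ∎

**Proposition 6.** For every $K$ there are a Boolean $\kappa$-model, disjoint nonempty sets of ports $T_1,\dots,T_d$ of size at most $\eta$, and reals $b_i$, such that
$$\operatorname{Var}\Big(\sum_ib_ix^{T_i}\Big)>K\sum_ib_i^2 .$$

*Proof.* By Lemma 3, take a Boolean $\kappa_0$-model and centered functions $g_v$, with variances $\sigma_v^2$ summing to 1, such that $F=\sum g_v$ has variance $K_0$ as large as we wish. Scale the potentials into $[1,\kappa_0]$, and put $\delta=1-\kappa_0/\kappa$.

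Sample $x\sim\mu$ and process the edges in a fixed order, deciding at random whether to delete each one. We maintain the following invariant: given the decisions so far, the law of $x$ is a Boolean $\kappa$-model on the undeleted edges, the unprocessed edges have their original potentials, and $F$ has mean zero.

At the edge $e$, apply Lemma 5 to this conditional law. The resulting $\Psi_e$ is determined by the earlier decisions. Delete $e$ with probability
$$p_e=\delta\,\Psi_e(x_e)/\Phi_e(x_e)\ \ge\ p:=\delta A^{-R}/\kappa_0 .$$
If $e$ is deleted, the conditional law has $\Psi_e$ in place of $\Phi_e$, and $\Psi_e$ is absorbed into the fields. Otherwise $\Phi_e$ is replaced by $\Phi_e-\delta\Psi_e$, which lies in $[1-\delta,\kappa_0]$ and so has ratio at most $\kappa$. Before the decision, both $Fp_e$ and $F(1-p_e)$ have conditional mean zero. So the invariant is preserved.

Let $D$ be the final set of deleted edges, and define
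$$X_v=g_v(x_v)\prod_{e\ni v}\frac{1(e\in D)}{p_e},\qquad Y_v=\mathbb E[X_v\mid D,x_{V\setminus v}],\qquad Y=\sum_vY_v .$$
Averaging over the decisions in reverse order gives $\mathbb E[X_v\mid x]=g_v(x_v)$.

The variable $Y_v$ vanishes unless all edges at $v$ are deleted. In that case every vertex in the original neighborhood $N(v)$ has lost an edge and a neighbor, so it is a port. Also, given $D$, the spin $x_v$ is then independent of the others. Its law is at most $A^\Delta\nu_v\le(A\kappa_0)^\Delta\mu_v$, where $\mu_v$ is its original marginal. Thus, for fixed $D$, the variable $Y_v$ depends only on $x_{N(v)}$, and
$$|Y_v|\le B\sigma_v,\qquad B=(A\kappa_0/p)^\Delta .$$

Since $F-g_v$ does not depend on $x_v$,
$$\mathbb E[FY_v]=\mathbb E[(F-g_v)X_v]+\mathbb E[g_vY_v]\ge\mathbb E[Fg_v]-(1+B)\sigma_v^2 .$$
Summing over $v$ gives $\mathbb E[FY]\ge K_0-1-B\ge K_0/2$ for large $K_0$. On the other hand, $\mathbb E[F\mid D]=0$, so Cauchy–Schwarz gives
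$$\mathbb E[FY]^2\le K_0\,\mathbb E\operatorname{Var}(Y\mid D).$$
We may therefore fix an outcome $D$ with $\operatorname{Var}(Y\mid D)\ge K_0/4$.

Expand each nonzero $Y_v$ as $\sum_{T\subseteq N(v)}b_{v,T}x^T$, where $|b_{v,T}|\le B\sigma_v$, and discard the constant terms. Each neighborhood meets fewer than $\eta^2$ others. So the pairs $(v,T)$ can be divided into $J=\eta^22^\eta$ classes, within each of which the vertices $v$ are distinct and the sets $T$ are disjoint. By the triangle inequality, the sum over some class has variance at least $K_0/(4J^2)$. Its squared coefficients add up to at most $B^2$. Neither $B$ nor $J$ depends on $K_0$, so the claim follows. ∎

### 4.2 Amplifying the Variance

We identify a vertex with its spin, and give every new vertex the uniform field. A *wire* from a port $a$ is a new vertex $a'$ together with the potential $1+\theta aa'$. A *gate* on two ports $a,b$ consists of wires to $a',b'$, a further new vertex $u$, and one of the potentials
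$$1+\theta u\,a'b'\quad\text{(product)},\qquad1+\theta u\,(a'-b')/2\quad\text{(difference)}.$$
These operations produce $\kappa$-models and leave the law of the old spins unchanged. The output $u$ of a gate is again a port. Its mean given the old spins is $\theta^3ab$ for a product gate and $\theta^2(a-b)/2$ for a difference gate.

Call a random vector *symmetric* if it has the same law as its negative.

**Lemma 7.** For every $K$ there is a Boolean $\kappa$-model with vertices $u_1,\dots,u_d$, each having degree one and one neighbor, such that $(u_i)$ is symmetric and its covariance matrix has an eigenvalue larger than $K$.

*Proof.* Apply Proposition 6 with $2\theta^{-6\eta}K$ in place of $K$. A chain of product gates on $T_i$ gives a port $y_i$ with $\mathbb E[y_i\mid x]=\theta^{3(|T_i|-1)}x^{T_i}$. Take two independent copies of the result. Apply a difference gate to each pair $y_i,y_i'$, followed by a wire ending at $u_i$.

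Given the two copies, the $u_i$ are independent with means $\theta^3(y_i-y_i')/2$. Exchanging the copies shows that $(u_i)$ is symmetric. With $c_i=\theta^{-3(|T_i|-1)}b_i$, conditioning on $x,x'$ gives
$$\operatorname{Var}\Big(\sum c_iu_i\Big)\ge\frac{\theta^6}2\operatorname{Var}\Big(\sum b_ix^{T_i}\Big)>K\sum c_i^2 .\qquad∎$$

**Proposition 8 (Long-Range Order).** There is $\beta>0$ such that, for all large $M$, some Boolean $\kappa$-model has a symmetric vector of ports $w_1,\dots,w_M$ whose average satisfies $\mathbb E\bar w^2\ge\beta$. Given all other spins, each $w_j$ takes either value with probability at least $1/4$.

*Proof.* Let $\alpha=\theta/3$. Take $2M$ copies of a model from Lemma 7 whose top eigenvalue $\lambda$ exceeds $(1+\alpha)/\alpha$. For each $i\le d$, choose a perfect matching of the $2M$ copies of $u_i$. For each matched pair $u,u'$, add a new vertex $w$ and the potential
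$$1+\alpha(uu'+uw+u'w).$$
The result is a $\kappa$-model, and the new vertices form a symmetric vector of ports. Averaging over $w$ leaves the factor $1+\alpha uu'$, and
$$\mathbb E[w\mid\text{all other spins}]=\frac{\alpha}{1+\alpha}(u+u')\in[-\tfrac12,\tfrac12].\tag{1}$$

Let $\bar u_i$ be the average of the copies of $u_i$. It suffices to find $s_0>0$, independent of $M$, and matchings for which $\max_i|\bar u_i|>s_0$ with probability at least $1/2$. Indeed, some $i$ then has $\mathbb E\bar u_i^2\ge s_0^2/(2d)$. By (1) and Jensen's inequality, the $M$ ports attached to that matching have the required property.

Choose the matchings independently and uniformly. For $2M$ given spins with average $s$, the mean of $\prod(1+\alpha uu')$ over the matchings is
$$r_M(s)=P_\alpha(\bar u=s)/P_0(\bar u=s),$$
where $P_\alpha$ is the law of $M$ independent pairs with distribution $(1+\alpha uu')/4$. By Stirling's formula, $\frac1{2M}\log r_M(s)=\Gamma(s)+o(1)$ uniformly in $s$, where
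$$\Gamma=J_0-J_\alpha,\qquad J_\alpha(s)=\sup_h\Big\{hs-\tfrac12\log\mathbb E_\alpha e^{h(u+u')}\Big\}.$$
The function $\Gamma$ is continuous. Since $u+u'$ has variance $2(1+\alpha)$ under $P_\alpha$, we have $\Gamma(s)=\frac{\alpha}{2(1+\alpha)}s^2+O(s^4)$.

The mean partition function, divided by that of the $2M$ independent copies, is $\mathbb E\prod_ir_M(\bar u_i)$, where the expectation is over independent copies. Tilt each copy by $e^{h\langle c,u\rangle}$, with $c$ a unit eigenvector for $\lambda$. The tilted mean of $u$ is $h\lambda c+O(h^2)$, and the relative entropy per copy is $h^2\lambda/2+O(h^3)$. The lower bound in Cramér's theorem gives
$$\liminf_{M\to\infty}\frac1{2M}\log\mathbb E\prod_ir_M(\bar u_i)\ge\frac{h^2}2\Big(\frac{\alpha\lambda^2}{1+\alpha}-\lambda\Big)+O(h^3).$$
For a small fixed $h$, the right side is a positive number $2\gamma$.

Choose $s_0>0$ with $d\max_{|s|\le s_0}\Gamma(s)\le\gamma$. The event $\max_i|\bar u_i|\le s_0$ contributes at most $e^{2M(\gamma+o(1))}$ to the expectation, which is less than half of the total for large $M$. Hence, for some choice of matchings, this event carries less than half of the partition function. ∎

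## 5 The Reduction

We know nothing about the phases of the models in Proposition 8. The next lemma makes this unnecessary. It uses Ryll-Nardzewski's form of de Finetti's theorem [Ka, Theorem 1.1]: an infinite random sequence which has the same law as each of its subsequences is a mixture of i.i.d. sequences.

**Lemma 9.** There is a symmetric random variable $\xi\in[-1,1]$, not almost surely zero, with the following property. For every $\ell$, some Boolean $\kappa$-model has $\ell$ ports whose joint law is pointwise within a factor 2 of
$$Q_\ell(w)=\mathbb E\prod_{j=1}^\ell\frac{1+\xi w_j}2 .$$

*Proof.* In Proposition 8, at least $\beta M/2$ indices satisfy $\mathbb E[w_j\bar w]\ge\beta/2$. By Cauchy–Schwarz, the average over any nonempty set of these indices has second moment at least $\beta^2/4$.

Fix $t$. For each $\ell\le t$, color the increasing $\ell$-tuples of these indices by their joint law, with each probability rounded down to a multiple of $1/t$. For large $M$, Ramsey's theorem gives $t$ indices which are homogeneous for all of these colorings. Let $t\to\infty$, and pass to a subsequence along which all finite-dimensional laws of the selected ports converge.

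The limiting sequence has the same law as each of its subsequences. It is therefore conditionally i.i.d. given its limiting average $\xi$. The variable $\xi$ is symmetric, and $\mathbb E\xi^2\ge\beta^2/4$. Finally, $Q_\ell\ge4^{-\ell}$ by the last assertion of Proposition 8, so convergence yields the factor 2. ∎

**Theorem 10.** There are $c>0$ and a finite list of fields and potentials such that approximating $Z$ within a factor $e^{2cn}$ is NP-hard for Boolean $\kappa$-models built from the list.

*Proof.* For a graph $H$ with $n'$ vertices and maximum degree 3, let
$$\mathrm{opt}(H)=\max_{\sigma\in\{\pm1\}^{n'}}\Big(-\sum_{ij\in E(H)}\sigma_i\sigma_j\Big).$$
By the inapproximability of MAX-CUT in degree 3 [BK], there is $\varepsilon_0>0$ such that estimating $\mathrm{opt}(H)$ within $\varepsilon_0n'$ is NP-hard.

Let $\rho>0$ be the largest point in the support of $\xi$. We will choose constants $0<\tau\le\min(\theta,1/2)$ and $s\in\mathbb N$. Put $q=\Pr(\xi\ge\rho-\tau)>0$. Take the model of Lemma 9 with $3s$ ports, and let it have $n_0$ vertices and partition function $Z_0$.

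Replace each vertex of $H$ by a copy of this model. For each edge of $H$, join $s$ unused ports of one copy to $s$ unused ports of the other by potentials $1-\tau ww'$. This gives a $\kappa$-model on $n=n_0n'$ vertices. Within a factor $2^{n'}$, its partition function equals
$$Z_0^{n'}\;\mathbb E\prod_{ij\in E(H)}(1-\tau\xi_i\xi_j)^s,$$
where the $\xi_i$ are independent copies of $\xi$.

A multilinear function on $[-\rho,\rho]^{n'}$ is maximized at a corner, so the expectation is at most $\exp(s\tau\rho^2\,\mathrm{opt}(H))$. For a lower bound, take an optimal $\sigma$. With probability $q^{n'}$, we have $|\xi_i-\rho\sigma_i|\le\tau$ for all $i$. On this event,
$$\log(1-\tau\xi_i\xi_j)\ge-\tau\rho^2\sigma_i\sigma_j-3\tau^2 .$$
Since $H$ has at most $3n'/2$ edges, it follows that
$$\left|\frac{\log Z-n'\log Z_0}{s\tau\rho^2}-\mathrm{opt}(H)\right|\le n'\left(\frac{5\tau}{\rho^2}+\frac{\log(2/q)}{s\tau\rho^2}\right).$$

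Choose $\tau$ small, and then $s$ large, so that the right side is at most $\varepsilon_0n'/3$. Then choose $c$ with $2cn_0\le\varepsilon_0s\tau\rho^2/3$. An estimate of $\log Z$ within $2cn$ now determines $\mathrm{opt}(H)$ within $2\varepsilon_0n'/3$. The remaining slack allows the fixed real constants to be replaced by rationals. The gadget does not depend on $H$, so this is a deterministic polynomial-time reduction. ∎

## 6 Correlation Decay

We now bound $\kappa_*$ from below. In this section Boolean spins take the values 0 and 1, and we write
$$\partial_vF=\mathbb E[F\mid x_v=1]-\mathbb E[F\mid x_v=0].$$

### 6.1 The Effect of One Edge

For a function $m$ on a finite set with a positive distribution $\pi$, define its *spread*
$$\mathrm{sp}_\kappa(m)=\max_{1\le\Phi\le\kappa}\frac{\mathbb E[\Phi m]}{\mathbb E\Phi}-\min_{1\le\Phi\le\kappa}\frac{\mathbb E[\Phi m]}{\mathbb E\Phi}.$$
Suppose that $m$ is centered and nonconstant, and let $t=\kappa-1>0$. Call the maximum $s_+$ and the minimum $-s_-$. The identity $\max_\Phi\mathbb E[\Phi(\pm m-s_\pm)]=0$ gives
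$$s_\pm=t\,\mathbb E(\pm m-s_\pm)_+=\frac{t\,\mathbb E[\pm m\,1_{U_\pm}]}{1+t\,\pi(U_\pm)},\qquad U_\pm=\{\pm m>s_\pm\}.\tag{2}$$
Both $s_+$ and $s_-$ are positive, and the sets $U_\pm$ are disjoint and nonempty.

**Lemma 11.** If $m$ has variance $\sigma^2$, then $\mathrm{sp}_\kappa(m)\le\sigma\min(t,\sqrt{t/2})$. Moreover, for $\kappa<\kappa'$,
$$\mathrm{sp}_\kappa(m)\le\frac{1-1/\kappa}{1-1/\kappa'}\,\mathrm{sp}_{\kappa'}(m).$$

*Proof.* By (2), $s_++s_-\le t\,\mathbb E|m|\le t\sigma$. Next, the pointwise inequality
$$m^2\ge4s_+(m-s_+)_++4s_-(-m-s_-)_+$$
gives $\sigma^2\ge4(s_+^2+s_-^2)/t\ge2(s_++s_-)^2/t$.

For the last claim, let $t'=\kappa'-1$ and use the potentials $1+t'1_{U_\pm}$ at ratio $\kappa'$. The quotient $t(1+t'P)/(t'(1+tP))$ is largest on $[0,1]$ at $P=1$, where it equals the stated factor. ∎

This bound will suffice for $\Delta=2$. For $\Delta=3$ we need to exploit the fact that correlation between two spins uses up part of their influence.

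**Lemma 12.** Let $\pi$ be a positive distribution of $(y,z)\in\{0,1\}^2$. Suppose that, under $\pi$ and under every distribution obtained from it by changing the fields,
$$|\partial_ym|+\tfrac12|\partial_yz|\le1,\qquad|\partial_zm|+\tfrac12|\partial_zy|\le1.\tag{3}$$
Then $\mathrm{sp}_{7/3}(m)\le1/2$ under $\pi$.

*Proof.* Assume that $m$ is centered and nonconstant, and use (2) with $t=4/3$. Letting the fields degenerate in (3) shows that $m$ changes by at most 1 along each side of the square. We first bound $s_+$ and $s_-$ separately.

If the point $(i,j)$ has mass $a^2$, then revealing $y$ and then $z$ gives
$$|m(i,j)|\le\big(1-\pi(y=i)\big)+\big(1-\pi(z=j\mid y=i)\big)\le2(1-a).\tag{4}$$
So if $U_\pm$ is this single point,
$$s_\pm\le\frac{8a^2(1-a)}{3+4a^2}\le\min\Big(\frac5{18},\frac{1+2a}8\Big).\tag{5}$$
The first bound in the minimum is equivalent to $124a^2-144a^3\le15$, whose left side is less than 14 on $[0,1]$. The second is equivalent to $3(2a-1)^2(6a+1)\ge0$.

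If $U_\pm$ has mass $P$, and the means of $m$ on $U_\pm$ and on its complement differ by at most 1, then
$$s_\pm\le\frac{4P(1-P)}{3+4P}\le\frac29,\tag{6}$$
because $36P^2-28P+6>0$. This applies whenever $U_\pm$ has two points. For a side of the square the hypothesis follows from (3), and for a diagonal it follows from the bound along the sides.

*Case 1: one of $U_\pm$ has two points.* The other has at most two, so $s_++s_-\le\frac29+\frac5{18}=\frac12$.

*Case 2: one is a point of mass $a^2$ and the other is its complement.* By (2) and (4),
$$s_++s_-\le\frac{80a^2(1-a)}{21+16a^2(1-a^2)}.$$
This is at most $1/2$ exactly when $16a^2(1-a)(9-a)\le21$. For $a\le1/2$ this follows from $a^2(1-a)\le1/8$. For $a\ge1/2$ it follows from $a^2(1-a)\le4/27$.

*Case 3: both are points, of masses $a^2$ and $b^2$.* These points maximize and minimize $m$. If they are adjacent, then $m$ has range at most 1, and (6) applies to both. If $a+b\le1$, then (5) suffices.

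After relabeling, we are left with $U_+=\{11\}$, $U_-=\{00\}$ and $a+b>1$. Put $w=ab$ and $c=1-a^2-b^2$. Then $c<2w\le1-c$, so $c<1/2$. Also
$$\rho:=\sqrt{\frac{\pi_{01}\pi_{10}}{\pi_{00}\pi_{11}}}\le\frac c{2w}<1 .$$
There is a field on $z$ under which $\Pr(z=y\mid y)=1/(1+\rho)$ for both values of $y$. For this field, (3) gives
$$m_{11}-m_{00}+\rho(m_{10}-m_{01})+\tfrac12(1-\rho)\le1+\rho .$$
Averaging this with the inequality obtained by exchanging $y$ and $z$ yields
$$m_{11}-m_{00}\le\frac12+\frac{3c}{4w}.\tag{7}$$

Let $\bar m$ be the mean of $m$ on $\{01,10\}$ under $\pi$. Let $A=m_{11}-\bar m$ and $B=\bar m-m_{00}$, both of which are at most 1. Computing the two tilted means and applying (7) to $A+B$ gives
$$s_++s_-=\frac{t\big[c(Aa^2+Bb^2)+(2+t)w^2(A+B)\big]}{(1+ta^2)(1+tb^2)}\le\frac{12c(1-c)+20w^2+30wc}{21-12c+16w^2}.$$
In the last fraction, the denominator minus twice the numerator is
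$$21-36c+24c^2-24w^2-60wc .$$
Since $w\le(1-c)/2$, this is at least $3(1-2c)(5-8c)\ge0$. ∎

### 6.2 Bounding the Influence

Call a function *$L$-Lipschitz* if changing one spin changes it by at most $L$.

**Theorem 13 (Bounded Influence).** Let $\kappa'$ be one of the following:

(i) $1+\frac2{(\Delta-1)\sqrt{R-1}}$;

(ii) $5$, if $\Delta=2$ and $R=3$;

(iii) $7/3$, if $\Delta=R=3$.

For $1<\kappa<\kappa'$ there is a constant $C$ such that, in every $\kappa$-model, every 1-Lipschitz function $F$ satisfies
$$\big|\mathbb E[F\mid x_v=a]-\mathbb E[F\mid x_v=b]\big|\le C\quad\text{for all }v,a,b.\tag{8}$$
Moreover, $\chi(\kappa)\le C$.

*Proof.* Define $\epsilon>0$ by $1+\epsilon=(1-1/\kappa')/(1-1/\kappa)$. We first treat Boolean models, allowing repeated edges, which count separately toward the degree. We prove the following claim by induction on the number of vertices.

*If changing $x_u$ changes $F$ by at most $\epsilon+\Delta-\deg u$ for every $u$, then $|\partial_vF|\le\epsilon+\Delta$ for every $v$.*

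Replacing $F$ by its restriction $F_0$ to $x_v=0$ changes $\partial_vF$ by at most $\epsilon+\Delta-\deg v$. Now switch $x_v$ from 0 to 1 in the edges at $v$, one edge at a time. It suffices to show that each switch changes the mean of $F_0$ by at most 1.

Consider the switch in the edge $e$, and let $S=e\setminus v$. Form a model on $V\setminus v$ by deleting $e$ and substituting the current values of $x_v$ in the other edges at $v$. In this model let $m=\mathbb E[F_0\mid x_S]$. By Lemma 11, the switch changes the mean by at most
$$\mathrm{sp}_\kappa(m)\le\mathrm{sp}_{\kappa'}(m)/(1+\epsilon).$$
So we need to show that $\mathrm{sp}_{\kappa'}(m)\le1+\epsilon$.

Every vertex of $S$ has lost an edge. The inductive hypothesis therefore applies to $F_0+\sum_{u\in S}\pm x_u$, with any signs and any fields. Changing the fields on $S$ does not change $m$. Thus, for all such fields and all $u\in S$,
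$$|\partial_um|+\sum_{u'\in S\setminus u}|\partial_ux_{u'}|\le\Delta-1+\epsilon.\tag{9}$$
By taking limits, this also holds after conditioning on other spins of $S$.

Revealing the spins of $S$ in order now gives a martingale ending at $m$, whose increments have conditional range at most $(1+\epsilon)(\Delta-1)$. The standard deviation of $m$ is therefore at most $(1+\epsilon)(\Delta-1)\sqrt{|S|}/2$. Lemma 11 gives the required bound in cases (i) and (ii), and in case (iii) when $|S|\le1$.

In case (iii) with $|S|=2$, note that $2+\epsilon-r\le(1+\epsilon)(2-r)$ for $0\le r\le1$. So (9) shows that $m/(2+2\epsilon)$ satisfies (3), and Lemma 12 gives the required bound. This proves the claim. Applying it to $\epsilon F$ proves (8) for Boolean models, with $C=1+\Delta/\epsilon$.

Suppose that a general model has $\mathbb E[F\mid x_v=b]=f$ and $\mathbb E[F\mid x_v=a]>f+C$. Restrict $x_v$ to $\{a,b\}$, and apply Lemma 3 at every other vertex with
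$$F_1=(F-f)\,1(x_v=b),\qquad F_2=(F-f-C)\,1(x_v=a).$$
This produces a Boolean model violating (8), a contradiction.

Finally, the correlation matrix of a Boolean model is similar to the matrix $(\partial_vx_u)_{v,u}$. By (8), the latter has absolute row sums at most $C$. Lemma 3 now gives $\chi(\kappa)\le C$. ∎

## 7 The Approximation Algorithms

In this section the input is a $\kappa$-model with uniform fields, potentials in $[1,\kappa]$, and alphabets of size at most $N$, where $N\ge2$.

**Proposition 14.** If (8) holds for all $\kappa$-models, then $Z$ can be approximated deterministically within a factor $e^\varepsilon$ in time $N^{O(\log(n/\varepsilon))}$.

*Proof.* Conditioning on the spins one at a time expresses $Z$ through $n$ marginal probabilities. So it suffices to estimate, within $\varepsilon/n$, quantities of the form
$$\Lambda=\log\frac{\mu(x_v=a)}{\mu(x_v=b)}.$$
Write $\mathbb E_a,\mathbb E_b$ for the two conditional expectations, and $S_r$ for the set of vertices at distance $r$ from $v$.

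Let $h$ be a 1-Lipschitz function of $x_{S_r}$. For $1\le j\le r$, the function $h_j=\mathbb E[h\mid x_{S_j}]$ is $C$-Lipschitz by (8). The sets $S_j$ are disjoint, so $\sum_jh_j$ is also $C$-Lipschitz. By the Markov property, $\mathbb E_ah_j=\mathbb E_ah$, and likewise for $b$. Applying (8) to the sum gives
$$|\mathbb E_ah-\mathbb E_bh|\le C^2/r.\tag{10}$$

*An initial estimate.* Condition on an arbitrary configuration $\omega$ of $S_{r+1}$, and compute the resulting value $\Lambda^\omega$ by enumeration. To compare two configurations $\omega,\omega'$, interpolate the potentials which meet both $S_r$ and $S_{r+1}$ as $\Phi_e(\cdot,\omega)^{1-s}\Phi_e(\cdot,\omega')^s$. The intermediate models are $\kappa$-models. The derivative in $s$ of the log-ratio has the form $\mathbb E_ah-\mathbb E_bh$, where $h$ is a $(2\Delta\log\kappa)$-Lipschitz function of $x_{S_r}$.

Since $\Lambda$ lies between the extreme values of $\Lambda^\omega$, (10) gives $|\Lambda-\Lambda^\omega|\le2\Delta C^2(\log\kappa)/r$. Any fixed accuracy is thus available in time $N^{O(1)}$.

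*Halving the error.* Fix $r=\lceil8C^2\rceil$ and $S=S_r$. Suppose that we can estimate all quantities $\Lambda$ within $\delta\le\eta^{-2r}/2$. Delete the vertices at distance less than $r$ from $v$, together with the edges meeting them. Let $\ell(\omega)$ be the log-probability that $x_S=\omega$ in the remaining model. Given $\ell$ up to an additive constant, $\Lambda$ can be computed by enumeration over the ball of radius $r$.

When $\omega$ and $\omega'$ differ at one vertex, $\ell(\omega)-\ell(\omega')$ is itself a quantity of the form $\Lambda$. Estimate all these differences within $\delta$. Then find a function $\tilde\ell$ whose differences are within $\delta$ of the estimates. This is a feasible system of $N^{O(1)}$ difference constraints, which can be solved by shortest paths.

The error $h=\tilde\ell-\ell$ is $2\delta$-Lipschitz. By (10) and Hoeffding's lemma, using $\tilde\ell$ in place of $\ell$ changes $\Lambda$ by
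$$\big|\log\mathbb E_ae^h-\log\mathbb E_be^h\big|\le\frac{2\delta C^2}r+\frac{(2\delta|S|)^2}8\le\frac\delta2 .$$
The resulting recursion has branching $N^{O(1)}$ and depth $O(\log(n/\varepsilon))$. ∎

**Proposition 15.** If $\chi(\kappa)<\infty$, then Glauber dynamics started from the uniform distribution is within total variation distance $\varepsilon$ of $\mu$ after $O(n\log(n/\varepsilon))$ steps, uniformly in $N$. Moreover, $Z$ has a randomized approximation scheme running in time polynomial in $n$, $N$ and $1/\varepsilon$.

*Proof.* We follow [AJKPV, CLV], giving the details because no constant may depend on $N$. Let $C=\chi(\kappa)$, and write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

In any $\kappa$-model, the function $w\mapsto\log\mathbb E\prod_vw_v(x_v)^{1/C}$ is concave on positive $w$. Indeed, its second derivative in the direction $(w_vh_v)_v$ is
$$C^{-2}\operatorname{Var}\Big(\sum_v h_v\Big)-C^{-1}\sum_v\mathbb Eh_v^2\le0,$$
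where the moments are taken with the fields tilted by $w_v^{1/C}$.

Given $F>0$ with $\mathbb EF=1$, take $w_v=\mathbb E[F\mid x_v]$. The tangent inequality at $w\equiv1$ gives $\mathbb E\prod_v w_v^{1/C}\le1$. The variational formula for entropy then gives
$$\sum_v\operatorname{Ent}\big(\mathbb E[F\mid x_v]\big)\le C\operatorname{Ent}F.\tag{11}$$

Let $\Xi(S)=\mathbb E\operatorname{Ent}(F\mid x_{V\setminus S})$. Let $\phi(p)$ be its mean when $S$ contains each vertex independently with probability $p$. By the chain rule for entropy, and (11) in the conditioned models,
$$p\,\phi'(p)=\mathbb E\sum_{v\in S}\big(\Xi(S)-\Xi(S\setminus v)\big)\le C\phi(p).$$
Hence $\operatorname{Ent}F=\phi(1)\le p^{-C}\phi(p)$.

Given the spins outside $S$, the connected components of $S$ are independent. The law on a component $U$ has a density with respect to a product measure whose maximum is at most $\kappa^{\Delta|U|}$ times its minimum. Tensorization of entropy and the Holley–Stroock comparison therefore give
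$$\Xi(S)\le\sum_{v\in S}\kappa^{\Delta|U_v|}\,\Xi(\{v\}),$$
where $U_v$ is the component of $v$. At most $(e\eta)^j$ connected sets of size $j$ contain $v$. Taking $p=1/(2e\eta\kappa^\Delta)$, we obtain
$$\operatorname{Ent}F\le p^{-C}\sum_v\Xi(\{v\}).$$

It follows that each Glauber step reduces the relative entropy to $\mu$ by a factor $1-p^C/n$. Its initial value is at most $\Delta n\log\kappa$, so Pinsker's inequality gives the mixing bound.

To estimate $Z$, insert the edges one at a time. Each ratio of consecutive partition functions is the mean of a function with values in $[1,\kappa]$ under a $\kappa$-model. Polynomially many samples estimate all these ratios to the required accuracy. ∎

## 8 From Discrete to Continuous

One direction is the Riemann sum argument of [GS]. Restricting an instance to the grid of mesh $1/N$, with uniform fields, gives a $\kappa$-model. On each cell, $\log\Phi_e$ varies by at most $k\sqrt R/N$. There are at most $\Delta n$ edges, so
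$$|\log I-\log Z|\le\Delta nk\sqrt R/N.\tag{12}$$

The other direction uses the fact that continuous variables can simulate fields without any extra edges.

**Lemma 16.** Fix $\kappa_1<\kappa$, $c>0$, and a finite list of Boolean fields and potentials of ratio at most $\kappa_1$. Scale the potentials to take values in $(1,\kappa)$. Every model built from this list can be converted into an instance of ratio $\kappa$ on the same hypergraph, with $|\log I-\log Z|\le cn$. The new potentials come from a fixed finite list of rational polynomials.

*Proof.* Extend each potential multilinearly from $\{\pm1\}^e$ to $[-1,1]^e$. This does not change its maximum or minimum. Let $h_v:[0,1]\to\{\pm1\}$ be a step function with law $\nu_v$, chosen in the same way for equal fields. Then
$$Z=\int_{[0,1]^n}\prod_e\Phi_e\big((h_v(y_v))_{v\in e}\big)\,dy .$$

Replace each $h_v$ in turn by a Bernstein polynomial, with values in $[-1,1]$, at $L^1$ distance at most $\zeta$ from it. The product of the potentials at $v$ is at least 1, and its derivative in the coordinate $v$ is at most $\Delta\kappa^\Delta$ in absolute value. So each replacement changes the integral by a relative amount at most $\Delta\kappa^\Delta\zeta$.

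Only finitely many polynomials arise, and their values lie strictly between 1 and $\kappa$. Take $\zeta$ small, and then round their coefficients to sufficiently close rationals. ∎

**Proof of Theorem 1.** Part (c) follows from Lemma 4 and Theorem 13(i). Part (b) follows from Proposition 15 and (12), with $N=\max(2,\lceil2\Delta nk\sqrt R/\varepsilon\rceil)$.

For part (a), choose $\kappa_*<\kappa_0<\kappa_1<\kappa$. Then $\chi(\kappa_0)=\infty$, so Theorem 10 applies at ratio $\kappa_1$. By Lemma 16, an approximation of $I$ within $e^{cn}$ gives an approximation of the hard partition function within $e^{2cn}$. ∎

**Proof of Theorem 2.** The bound $(2\Delta+1)/(2\Delta-3)$ of Lemma 4 equals $5$ for $\Delta=2$ and $7/3$ for $\Delta=3$. Cases (ii) and (iii) of Theorem 13 give the matching lower bounds, and establish (8) for every $1<\kappa<\kappa_*$. Proposition 14 and (12), with $N=O(n/\varepsilon)$, then give the deterministic algorithm. ∎
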